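# AN ELEMENTARY PROOF OF THE CONFIDENCE BAND THEOREM FOR REGRESSION WITH LENGTH BIASED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of the theorem of Cristóbal, Ojeda and Alcalá (2004) on confidence bands for local linear regression with length biased data. The response is bounded away from zero, the model is smooth and nondegenerate on $[0,1]$, the bandwidth undersmooths, and the kernel vanishes at the ends of its support and gives a nonsingular local fit. The proof counts upcrossings of the error process on two nested grids. It uses Bernstein's inequality and the Berry–Esseen theorem in dimension at most two, and needs neither strong approximation nor the extreme value theory of Gaussian processes.

*Key words and phrases:* Confidence bands, length biased data, local linear regression, upcrossings.

## 1. Introduction

Since Bickel and Rosenblatt (1973), the limit law of the maximal deviation of a kernel estimator has usually been obtained from two substantial theorems. One couples the empirical process with a Gaussian process, and the other describes the extremes of that Gaussian process. Johnston (1982) and Härdle (1989) took this route for regression. Cristóbal *et al.* (2004) extended it to length biased responses, through the embedding of Tusnády (1977) and a chain of intermediate processes.

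Later work has changed the first step. Chernozhukov *et al.* (2014) couple only the suprema, and Kim and Choi (2026) carry out the Gaussian approximation conditionally on the covariates. Liu and Wu (2010), who allow dependent data, replace the embedding by discretization and moderate deviation estimates. In these approaches the limit law still comes from the theory of Gaussian extremes. Closest in spirit to this paper is Rudzkis (1992), who studies high excursions of processes that are only close to Gaussian; see also Rudzkis and Bakshaev (2013).

Our purpose is to prove the main result of Cristóbal *et al.* (2004), their Theorem 2.2, without either of the two theorems. The normal law enters only through the probabilities of a half-line and of a wedge in the plane.

Let $(X,Y)$ have density $f_{XY}$, with $X\in[0,1]$, $Y>C_0>0$ and $\mu_Y=\boldsymbol E[Y]<\infty$. The target is $m(x)=\boldsymbol E[Y\mid X=x]$, but the independent observations $(x_i,y_i)$, $i\le n$, have density $yf_{XY}(x,y)/\mu_Y$. From now on, probabilities and expectations refer to these observations. With $f_X$ the density of $X$, put

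$$g(x)=\frac{f_X(x)}{\mu_Y},\qquad \xi_i=\frac{y_i-m(x_i)}{y_i},\qquad G(x)=\boldsymbol E[\xi_i^2\mid x_i=x].$$

The density of $x_i$ is $f_X^w=gm$, and we write $S=Gf_X^w$. The sampling scheme gives

$$\boldsymbol E[y_i^{-1}\mid x_i]=1/m(x_i),\qquad \boldsymbol E[\xi_i\mid x_i]=0. \tag{1.1}$$

For a kernel $K$, let $K_j(v)=v^jK(v)$, and write $R(\varphi)=\int\varphi^2$. We work under the following conditions.

**A1.** $K$ is symmetric, absolutely continuous on $\mathbb R$ and zero outside $[-a,a]$, with $\int K=1$ and $R(K')<\infty$. The matrices $M(t)=(\int_{-t}^aK_{j+k})_{j,k=0,1}$, $0\le t\le a$, are nonsingular, as is automatic when $K\ge0$.

**A2.** The bandwidth $h=h_n$ satisfies $nh^5\log n\to0$, and $nh/(\log n)^p\to\infty$ for every $p$.

**A3.** $f_X$ is Lipschitz and positive on $[0,1]$.

**A4.** $G$ is Lipschitz and positive on $[0,1]$.

**A5.** $m$ has a bounded second derivative on $[0,1]$.

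In particular, the $\xi_i$ are bounded, and $g$ and $S$ are Lipschitz and bounded away from zero.

These conditions ask for less smoothness of $K$ and $G$ than those of Cristóbal *et al.* (2004), and they allow more bandwidths. They also spell out four conventions that are implicit in that paper.

- The constant in the band presupposes $\int K=1$, $R(K')<\infty$ and continuity of $K$ at $\pm a$. It is undefined for the uniform kernel, and kernels with jumps need a different centering (see Liu and Wu (2010), Theorem 2.1).
- Up to a positive factor, $M(t)$ is the limiting matrix of the normal equations. Its invertibility says that the local fit does not degenerate.
- The condition $h=O(n^{-\eta})$, $1/5<\eta<1/2$, is read as an exact order, since the estimator does not exist for arbitrarily small $h$. Condition A2 admits every $\eta\in(1/5,1)$.
- The derivatives of the model functions are taken to be bounded, as in Proposition A.1 of that paper.

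Section 2 states the results and describes the argument. The Appendix contains the proofs.

## 2. The error process and the confidence bands

The local linear estimator of Cristóbal and Alcalá (2000) is $\hat m_h(x)=\hat\beta_0$, where $(\hat\beta_0,\hat\beta_1)$ solves the normal equations of the criterion

$$\sum_{i=1}^n\left(y_i-\beta_0-\beta_1\frac{x_i-x}{h}\right)^2\frac1{y_i}K\left(\frac{x_i-x}{h}\right).$$

Its standardized error is

$$D_n(x)=\sqrt{\frac{nh}{R(K)S(x)}}\;g(x)\,\bigl(\hat m_h(x)-m(x)\bigr).$$

On the scale $t=x/h$, the interior of the design interval becomes $I_n=[a,1/h-a]$. There we compare $D_n(ht)$ with

$$Z_n(t)=\frac1{\sqrt{nh}}\sum_{i=1}^n\xi_i\psi_t(x_i),\qquad \psi_t(x)=\frac{K(x/h-t)}{\sqrt{R(K)S(ht)}}.$$

Put $\ell=\sqrt{-2\log h}$, so that $\ell^2\asymp\log n$. A *dyadic grid* of an interval consists of the endpoints of its subdivision into $2^k$ equal cells, for some $k$. Let $\Gamma_n$ be the dyadic grid of $I_n$ whose mesh lies in $(\ell^{-3}/2,\ell^{-3}]$.

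**THEOREM 2.1.** *Under* A1–A5, *the estimator is defined on all of $[0,1]$ with probability tending to one, and*

$$\sup_{x\in[ah,1-ah]}|D_n(x)|=\max_{t\in\Gamma_n}|Z_n(t)|+o_P(1/\ell),\qquad \sup_{x\in[0,1]\setminus[ah,1-ah]}|D_n(x)|=O_P(1).$$

The coverage of a band is therefore decided by the maximum of finitely many sums, whose terms are independent given the design. The law of that maximum yields the main result.

**THEOREM 2.2** (Cristóbal *et al.* (2004)). *For $0<\alpha<1$, put $\chi_\alpha=\log\{-\frac12\log(1-\alpha)\}$, $\lambda=R(K')/R(K)$ and*

$$L_h^\alpha=\ell+\frac1\ell\left\{\log\frac{\sqrt\lambda}{2\pi}-\chi_\alpha\right\}.$$

*If* A1–A5 *hold, then*

$$\lim_{n\to\infty}\boldsymbol P\left\{\sup_{0\le x\le1}\sqrt{\frac{nh}{S(x)}}\,\frac{f_X(x)}{\mu_Y}\,|\hat m_h(x)-m(x)|\le\sqrt{R(K)}\,L_h^\alpha\right\}=1-\alpha.$$

To prove it, we count the cells of a grid in which $Z_n$ or $-Z_n$ crosses a high level $u$ upwards. The expected count involves only two values of the process at a time. It is almost the same for $\Gamma_n$ as for a coarse grid of mesh about $b/u$, with $b$ small. Since refining a grid cannot reduce the count, the two counts usually agree.

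On the coarse grid, two nearby upcrossings force a second difference $\Delta$ of the process to be positive. Then $Z_n(t)+\kappa\Delta>u$ at a grid point $t$, for every $\kappa>0$. Adding $\kappa\Delta$ lowers the variance, so a one-dimensional tail bound makes this event negligible. Distant cells are conditionally independent, and the probability of no crossing follows by multiplication.

Several of these ingredients are classical. The comparison of expected counts adapts an argument for Gaussian processes in Leadbetter *et al.* (1983, Chapters 7 and 8), with a second grid in place of Rice's formula. The change of measure in Proposition A.2 is that of Cramér (1938), and the wedge integral is that of Owen (1956). Inequality (A.8) is an elementary version of the bound of Arratia *et al.* (1989). The second difference expresses, in discrete form, the parabolic shape of high excursions found by Kac and Slepian (1959). Everything we need from these sources is proved below.

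## Appendix

### A.1 *Two inequalities and the correlation function*

The letters $c,C$ denote positive constants that may change from line to line. We quote two results about independent centered summands $U_i$.

*Bernstein's inequality* (see Boucheron *et al.* (2013), Chapter 2). If the $U_i$ are real, $|U_i|\le\beta$ and $\sum\mathbf{Var}[U_i]\le\sigma^2$, then for $z>0$,

$$\boldsymbol P\Big\{\sum U_i>z\Big\}\le\exp\left(-\frac{z^2}{2\sigma^2+2\beta z/3}\right).$$

*The Berry–Esseen theorem* (see Raič (2019), Theorem 1.1). Let $\Phi$ be the standard normal measure on $\mathbb R^d$, $d\le2$. If $\sum U_i$ has identity covariance, then for every convex Borel set $B$,

$$\Big|\boldsymbol P\Big\{\sum U_i\in B\Big\}-\Phi(B)\Big|\le C\sum\boldsymbol E|U_i|^3,$$

with an absolute constant $C$.

Each $K_j$ has a square integrable derivative, so it is bounded and Hölder continuous of order $1/2$. Define

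$$r(t)=\frac1{R(K)}\int K(v)K(v+t)\,dv=1-\frac{R\bigl(K(\cdot+t)-K\bigr)}{2R(K)}.$$

This function is even, continuous and positive semidefinite. The quotient $(K(\cdot+t)-K)/t=\int_0^1K'(\cdot+st)\,ds$ has $L^2$ norm at most that of $K'$, and tends to $K'$ in $L^2$ as $t\to0$. Moreover $|r(t)|<1$ for $t\ne0$, because a nonzero function with compact support is not proportional to a proper translate of itself. Hence

$$r(t)=1-\tfrac12\lambda t^2+o(t^2)\quad(t\to0),\qquad 1-|r(t)|\ge ct^2\quad(|t|\le2a+1). \tag{A.1}$$

### A.2 *Uniform convergence results*

Write $\delta_n=\sqrt{\log n/(nh)}$. By A2, both $h$ and $\delta_n$ tend to zero faster than any power of $1/\ell$.

**PROPOSITION A.1.** *Assume* A2. *Let $\varphi_\theta(x,y)$ be functions, possibly depending on $n$, indexed by a subset of $[0,1/h]$ or of $[0,1/h]^2$. Suppose that, for some $\sigma=\sigma_n\ge\delta_n$,*

$$|\varphi_\theta|\le C,\qquad|\varphi_\theta-\varphi_{\theta'}|\le C|\theta-\theta'|^{1/2},\qquad\boldsymbol E[\varphi_\theta^2]\le Ch\sigma^2.$$

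*Then*

$$\sup_\theta\left|\frac1{nh}\sum_{i=1}^n\bigl(\varphi_\theta(x_i,y_i)-\boldsymbol E[\varphi_\theta]\bigr)\right|=O_P(\sigma\delta_n).$$

**PROOF OF PROPOSITION A.1.** The index set has an $n^{-4}$-net of $O(n^{10})$ points. Moving $\theta$ to the net changes the normalized sum by at most $C/(n^2h)\le C\sigma\delta_n$. At a point of the net, Bernstein's inequality bounds the probability of a deviation larger than $A\sigma\delta_n$ by $2n^{-cA}$, for $A\ge1$. Choose $A$ large and sum over the net. □

**PROOF OF THEOREM 2.1.** For $0\le t\le1/h$, put $v_i=x_i/h-t$ and

$$s_j(t)=\frac1{nh}\sum_i\frac{K_j(v_i)}{y_i},\qquad e_j(t)=\frac1{nh}\sum_i\xi_iK_j(v_i).$$

By (1.1) and Proposition A.1 with $\sigma=1$, uniformly in $t$,

$$(s_{j+k}(t))_{j,k=0,1}=g(ht)M_n(t)+O_P(h+\delta_n),\qquad e_j(t)=O_P(\delta_n),\qquad\frac1{nh}\sum_i|K_j(v_i)|=O_P(1),$$

where $M_n(t)=(\int_{-t}^{1/h-t}K_{j+k})_{j,k=0,1}$. For large $n$, $M_n(t)$ is one of the matrices in A1, up to the sign of its off-diagonal entries. By compactness its inverse is uniformly bounded. Thus, with probability tending to one, the normal equations have a unique solution for every $t$.

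For $|v_i|\le a$ we have $y_i=m(ht)+hm'(ht)v_i+y_i\xi_i+O(h^2)$. Substitution in the normal equations gives, uniformly in $t$,

$$g(ht)\bigl(\hat m_h(ht)-m(ht)\bigr)=(1,0)\,M_n(t)^{-1}\begin{pmatrix}e_0(t)\\e_1(t)\end{pmatrix}+O_P\bigl(h^2+(h+\delta_n)\delta_n\bigr). \tag{A.2}$$

By A2, the remainder multiplied by $\sqrt{nh}$ is $o_P(1/\ell)$.

On $I_n$ the matrix $M_n(t)$ is diagonal with first entry $1$, so $D_n(ht)=Z_n(t)+o_P(1/\ell)$ uniformly there. The bound on difference quotients in Section A.1 and the Lipschitz property of $S^{-1/2}$ give $\boldsymbol E[(\psi_s(x_1)-\psi_t(x_1))^2]\le Ch|s-t|^2$. Proposition A.1, applied to the summands $\xi_i(\psi_s(x_i)-\psi_t(x_i))$ with $\sigma=\ell^{-3}$, now yields

$$\sup_{|s-t|\le\ell^{-3}}|Z_n(s)-Z_n(t)|=O_P\bigl(\ell^{-3}\sqrt{\log n}\bigr)=O_P(\ell^{-2}).$$

This proves the first relation.

Let $J$ be either $[0,a]$ or $[1/h-a,1/h]$, and fix $t_0\in J$. Then $\sup_J|e_j|\le|e_j(t_0)|+\int_J|e_j'|$. Since the summands are independent and centered,

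$$\boldsymbol E[e_j(t)^2]\le\frac{CR(K_j)}{nh},\qquad\boldsymbol E[e_j'(t)^2]\le\frac{CR(K_j')}{nh}.$$

Hence $\sqrt{nh}\sup_J|e_j|=O_P(1)$, and (A.2) gives the second relation. □

### A.3 *The distribution of the maximum*

We first move the Berry–Esseen bound into the tail.

**PROPOSITION A.2.** *There are absolute constants $c,C$ with the following property. Let $V=\sum V_i$ be a finite sum of independent centered vectors in $\mathbb R^d$, $d\le2$, with $|V_i|\le\varepsilon$ and $\|\mathbf{Cov}[V]-\mathrm{Id}\|\le\varepsilon$. If $w\ge1$ and $\varepsilon w^3\le c$, then every convex Borel set $B\subset\{z:z_1\ge w\}$ satisfies*

$$|\boldsymbol P\{V\in B\}-\Phi(B)|\le C\varepsilon w^3e^{-w^2/2}.$$

**PROOF OF PROPOSITION A.2.** Let $\theta$ be $w$ times the first coordinate vector. Put $\Lambda=\log\boldsymbol E[e^{\theta\cdot V}]$ and $dQ=e^{\theta\cdot V-\Lambda}d\boldsymbol P$. The $V_i$ remain independent under $Q$. With $\sigma_i^2=\boldsymbol E|V_i|^2\le\varepsilon^2$, Taylor's formula for the exponential gives

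$$\begin{aligned}
\log\boldsymbol E[e^{\theta\cdot V_i}]&=\tfrac12\theta^{\top}\mathbf{Cov}[V_i]\theta+O(\varepsilon w^3\sigma_i^2),\\
\boldsymbol E_Q[V_i]&=\mathbf{Cov}[V_i]\theta+O(\varepsilon w^2\sigma_i^2),\\
\mathbf{Cov}_Q[V_i]&=\mathbf{Cov}[V_i]+O(\varepsilon w\sigma_i^2).
\end{aligned}$$

Since $\sum\sigma_i^2\le C$, we obtain

$$\Lambda=\tfrac12w^2+O(\varepsilon w^3),\qquad\boldsymbol E_Q[V]=\theta+O(\varepsilon w^2),\qquad\mathbf{Cov}_Q[V]=\mathrm{Id}+O(\varepsilon w).$$

The third absolute central moments under $Q$ sum to $O(\varepsilon)$. The normal law with the above mean and covariance is within $O(\varepsilon w^2)$ of $\Phi_\theta=N(\theta,\mathrm{Id})$ in total variation. The Berry–Esseen theorem therefore gives $Q\{V\in A\}=\Phi_\theta(A)+O(\varepsilon w^2)$, uniformly over convex $A$.

The function $H(z)=\mathbf 1_B(z)e^{-w(z_1-w)}$ takes values in $[0,1]$, and the sets $\{H>s\}$, $0<s<1$, are convex. Integrating over $s$ shows that $\boldsymbol E_Q[H(V)]=\int H\,d\Phi_\theta+O(\varepsilon w^2)$. The assertion follows on comparing

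$$\boldsymbol P\{V\in B\}=e^{\Lambda-w^2}\boldsymbol E_Q[H(V)]\quad\text{and}\quad\Phi(B)=e^{-w^2/2}\int H\,d\Phi_\theta.\qquad\square$$

The next proposition is the core of the proof. Dependence on $n$ is suppressed in its notation.

**PROPOSITION A.3.** *Let $K$ satisfy* A1. *For each $n$, let $Z=\sum_i\zeta_i$ be a finite sum of independent centered processes on a compact interval of length $T$. Let $u\to\infty$ and $\varepsilon u^{12}\to0$, and suppose that, for all $i$, $s$ and $t$:*

(i) $|\zeta_i(t)|\le\varepsilon$ *and* $|\mathbf{Cov}[Z(s),Z(t)]-r(s-t)|\le\varepsilon$;

(ii) *the families $(Z(s))_{s\le t}$ and $(Z(s))_{s\ge t+2a}$ are independent;*

(iii) $\pi^{-1}\sqrt\lambda\,Te^{-u^2/2}\to\tau\in(0,\infty)$.

*If $\Gamma$ is a dyadic grid of the interval with mesh $\asymp u^{-3}$, then $\boldsymbol P\{\max_\Gamma|Z|\le u\}\to e^{-\tau}$.*

**PROOF OF PROPOSITION A.3.** Call a cell $[t,t+q]$ *crossed* if

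$$Z(t)\le u<Z(t+q)\quad\text{or}\quad-Z(t)\le u<-Z(t+q).$$

These two events are disjoint. Note that $-Z$ satisfies the same hypotheses as $Z$.

*Step 1: the expected number of crossed cells.* Let $cu^{-3}\le q\le1/u$, and write $r(q)=\cos\gamma$, where $\gamma\sim\sqrt\lambda\,q$ by (A.1). The vector

$$V=\left(Z(t+q),\ \frac{Z(t)-Z(t+q)\cos\gamma}{\sin\gamma}\right)$$

satisfies the hypotheses of Proposition A.2, with $w=u$ and with $C\varepsilon u^6$ in place of $\varepsilon$. The event $Z(t)\le u<Z(t+q)$ says that $V$ lies in the wedge $B=\{z:z_1>u\ge z_1\cos\gamma+z_2\sin\gamma\}$.

We compute $\Phi(B)$ in polar coordinates. Given its angle $\phi$, a standard normal vector satisfies $z_1>u$ with probability $p(\phi)=\exp(-u^2/(2\cos^2\phi))$ if $|\phi|<\pi/2$, and $p(\phi)=0$ otherwise. For the half-plane rotated by $\gamma$, the probability is $p(\phi-\gamma)$. Since $p$ is even and nonincreasing in $|\phi|$,

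$$\Phi(B)=\frac1{2\pi}\int\bigl(p(\phi)-p(\phi-\gamma)\bigr)_+d\phi=\frac1{2\pi}\int_{-\gamma/2}^{\gamma/2}p(\phi)\,d\phi=\frac\gamma{2\pi}e^{-u^2/2}\bigl(1+O(u^2\gamma^2)\bigr).$$

The error in Proposition A.2 is $O(\varepsilon u^9e^{-u^2/2})=o(qe^{-u^2/2})$. Therefore, uniformly in $t$,

$$\boldsymbol P\{[t,t+q]\text{ is crossed}\}=\frac{\sqrt\lambda}\pi\,qe^{-u^2/2}\bigl(1+O(u^2q^2)+o(1)\bigr). \tag{A.3}$$

Fix $b\in(0,1]$. From now on, $t_0<t_1<\cdots$ is the dyadic grid with mesh $q\in(b/(2u),b/u]$. It is contained in $\Gamma$ for large $n$. Let $N$ and $N'$ count the crossed cells of this grid and of $\Gamma$, respectively. By (A.3) and (iii),

$$\boldsymbol E[N]=\tau+O(b^2)+o(1),\qquad\boldsymbol E[N']=\tau+o(1),$$

where the constant in $O(b^2)$ does not depend on $b$. Every crossed coarse cell contains a crossed fine cell, so $N\le N'$ and

$$0\le\boldsymbol P\{N=0\}-\boldsymbol P\{N'=0\}\le\boldsymbol E[N'-N]=O(b^2)+o(1). \tag{A.4}$$

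*Step 2: a tail bound.* Consider a finite combination $W=\sum_kc_kZ(z_k)$ with $\sum|c_k|$ bounded. Its *nominal variance* is $1-\omega=\sum c_kc_lr(z_k-z_l)\ge0$, and nominal covariances are defined in the same way. By (i), $\mathbf{Var}[W]=1-\omega+O(\varepsilon)$. We claim that, if $\omega\ge0$,

$$\boldsymbol P\{W>u\}\le2u^{-1}e^{-u^2/2}e^{-\omega u^2/4} \tag{A.5}$$

for all $n$ beyond a threshold that depends on $W$ only through the bound on $\sum|c_k|$.

If $\omega\le1/2$, apply Proposition A.2 to $W/\sqrt{1-\omega}$ with $w=u/\sqrt{1-\omega}$. Then (A.5) follows from $\Phi((w,\infty))\le w^{-1}e^{-w^2/2}$ and $w^2\ge u^2(1+\omega)$. If $\omega>1/2$, Bernstein's inequality gives the bound $e^{-(1-o(1))u^2}$, which suffices because $\omega\le1$.

*Step 3: nearby cells are rarely both crossed.* Write $Z_j=Z(t_j)$, and let $A_j$ be the event that $[t_{j-1},t_j]$ is crossed, with $A_j=\emptyset$ for $j\le0$. Put $k_0=\lceil2a/q\rceil$ and

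$$\rho_n(k)=ue^{u^2/2}\max_j\boldsymbol P(A_{j-k}\cap A_j),\qquad1\le k\le k_0.$$

On $A_{j-k}\cap A_j$, one of the four variables $(\pm Z_{j-k}\pm Z_j)/2$ exceeds $u$. By (A.1), each has $\omega\ge(1-|r(kq)|)/2\ge ck^2q^2$. So, for large $n$, (A.5) gives

$$\rho_n(k)\le8e^{-cb^2k^2},\qquad1\le k\le k_0. \tag{A.6}$$

Next we show that $\rho_n(k)\to0$ for fixed $k$. Crossings of opposite signs contribute $o(1)$, because $\pm(Z_j-Z_{j-k})/2$ has $\omega\to1$. Crossings of the same sign require $k\ge2$, and it is enough to treat the positive sign. In that case $Z_{j-k}>u$, $Z_{j-1}\le u$ and $Z_j>u$, so

$$\Delta=Z_{j-k}-kZ_{j-1}+(k-1)Z_j>0.$$

By (A.1), the nominal covariance of $Z_j$ and $\Delta$ is

$$r(kq)-kr(q)+k-1=-\tfrac12\lambda k(k-1)q^2+o(q^2),$$

while the nominal variance of $\Delta$ is

$$\lambda q^2\{k(k-1)^2-(k-1)k^2+k(k-1)\}+o(q^2)=o(q^2).$$

For any fixed $\kappa>0$, the variable $W=Z_j+\kappa\Delta$ thus exceeds $u$ on the event in question, and has

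$$\omega=\kappa\lambda k(k-1)q^2+o(q^2)\ge\kappa\lambda q^2$$

for large $n$. By (A.5), $\limsup_n\rho_n(k)\le4e^{-\kappa\lambda b^2/16}$. As $\kappa$ is arbitrary, $\rho_n(k)\to0$.

By (A.6) and dominated convergence, $\sum_{k\le k_0}\rho_n(k)\to0$. The number of coarse cells is $T/q=O(ue^{u^2/2})$ for fixed $b$, and therefore

$$\sum_j\sum_{k=1}^{k_0}\boldsymbol P(A_{j-k}\cap A_j)\to0. \tag{A.7}$$

*Step 4: the probability of no crossing.* Put $p_j=\boldsymbol P(A_j)$, and let $F_j$ be the event that no $A_i$ with $i\le j$ occurs. By (ii), $A_j$ is independent of $F_{j-k_0-1}$. That event contains $F_{j-1}$, and the difference is covered by $A_{j-1},\dots,A_{j-k_0}$. Hence

$$\begin{aligned}
|\boldsymbol P(F_j)-(1-p_j)\boldsymbol P(F_{j-1})|&=|\boldsymbol P(A_j\cap F_{j-1})-p_j\boldsymbol P(F_{j-1})|\\
&\le\sum_{k=1}^{k_0}\bigl\{\boldsymbol P(A_{j-k}\cap A_j)+p_{j-k}p_j\bigr\}.
\end{aligned}\tag{A.8}$$

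The sum of these bounds over $j$ tends to zero. This follows from (A.7) and from (A.3), which gives $\sum p_j=O(1)$ and $k_0\max p_j=O(e^{-u^2/2})$. Iterating (A.8), we find

$$\boldsymbol P\{N=0\}=\prod_j(1-p_j)+o(1)=e^{-\boldsymbol E[N]}+o(1).$$

With (A.4), this gives $\boldsymbol P\{N'=0\}=e^{-\tau}+O(b^2)+o(1)$. Since $N'$ does not depend on $b$, it follows that $\boldsymbol P\{N'=0\}\to e^{-\tau}$.

Finally, $\max_\Gamma|Z|\le u$ holds exactly when $N'=0$ and $|Z(t_0)|\le u$. The last event has probability tending to one, by Chebyshev's inequality. □

**PROOF OF THEOREM 2.2.** Fix $z\in\mathbb R$, and take $u=L_h^\alpha+z/\ell$, $T=1/h-2a$ and $\varepsilon=(h+\delta_n)^{1/2}$. Then $u\sim\ell$, $\varepsilon u^{12}\to0$ and

$$\pi^{-1}\sqrt\lambda\,Te^{-u^2/2}\to2e^{\chi_\alpha-z}=-e^{-z}\log(1-\alpha).$$

We apply Proposition A.3 to $Z_n$ on $I_n$, conditionally on $x_1,\dots,x_n$.

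The summands are conditionally independent. They are centered by (1.1), and bounded by $C/\sqrt{nh}\le\varepsilon$ for large $n$. Condition (ii) holds because its two families involve only the observations with $x_i/h<t+a$ and with $x_i/h>t+a$, respectively.

The conditional covariance of $Z_n(s)$ and $Z_n(t)$ is $(nh)^{-1}\sum_iG(x_i)\psi_s(x_i)\psi_t(x_i)$. For $s,t\in I_n$, its expectation is

$$\frac1{R(K)}\int K(v-s)K(v-t)\frac{S(hv)}{\sqrt{S(hs)S(ht)}}\,dv=r(s-t)+O(h).$$

By Proposition A.1, the conditional covariance differs from this expectation by $O_P(\delta_n)$, uniformly in $s$ and $t$. So (i) holds on a set of designs whose probability tends to one.

Proposition A.3 applies along every sequence of designs from these sets, and hence uniformly over them. Integrating over the design gives

$$\boldsymbol P\Big\{\ell\Big(\max_{\Gamma_n}|Z_n|-L_h^\alpha\Big)\le z\Big\}\to(1-\alpha)^{\exp(-z)}.$$

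The limit is continuous in $z$. By Theorem 2.1, we may therefore replace $\max_{\Gamma_n}|Z_n|$ by the supremum of $|D_n|$ over $[ah,1-ah]$. The supremum over the two boundary strips is $O_P(1)$, so it is below $L_h^\alpha\to\infty$ with probability tending to one. Taking $z=0$ completes the proof. □
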